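\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\U}{\mathcal U}
\newcommand{\Lc}{\mathcal L}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\title[Backward reachability without optimal controls]{Backward Reachability for State-Constrained Control of Jump Diffusion Systems without Existence of Optimal Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 93E20, 49L25; Secondary: 45K05}
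\keywords{State constraints, level-set method, jump diffusions, viability, viscosity solutions}

\begin{document}

\begin{abstract}
We study optimal control of a jump diffusion that must stay in a closed set almost surely. The data are continuous and Lipschitz in the state, the control set is compact, and the L\'evy measure may be infinite. Moon expressed the value function through the zero-level set of an auxiliary value function $W$, assuming that the auxiliary problem has an optimal control. We identify this set, at every time before the horizon, without that assumption and without convexity. It gives the limit as $\eps\downarrow0$ of the values of almost surely constrained problems in which the constraint set is enlarged by $\eps$ and the state argument of the noise coefficients may be shifted by at most $\eps$. This yields a necessary and sufficient condition for Moon's formula. Neither perturbation can be omitted in general, but the second is unnecessary for nonexpansive noise. We also prove that $W$ is the unique viscosity solution, in a specified growth class and with no lateral boundary condition, of a Hamilton-Jacobi-Bellman variational inequality. An example shows that the convexity term in this inequality is needed.
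\end{abstract}

\maketitle

\section{Introduction}

Consider a Brownian motion $B$ and an independent compensated Poisson random measure $\tilde N$ with L\'evy measure $\pi$. A control $u$ with values in a compact set $U$ drives the $\R^n$-valued equation
\begin{equation}\label{sde}
\dd x_s=f(s,x_s,u_s)\dd s+\sigma(s,x_s,u_s)\dd B_s+\int_E\chi(s,x_{s-},u_s,e)\tilde N(\dd e,\dd s),\quad x_t=a,
\end{equation}
at the cost
\[
J(t,a;u)=\E\Bigl[\int_t^Tl(s,x_s,u_s)\dd s+m(x_T)\Bigr].
\]
For a nonempty closed set $\Gamma$, the state-constrained value function is
\begin{equation}\label{V}
V(t,a)=\inf\{J(t,a;u)\mid x_s\in\Gamma\ \ \forall s\in[t,T],\ \Pb\text{-a.s.}\}.
\end{equation}
The backward reachability approach was introduced by Bokanowski, Picarelli and Zidani \cite{BPZ} and extended to jump diffusions by Moon \cite{Moon}. It uses the extra state
\[
y_s=b-\int_t^sl(s',x_{s'},u_{s'})\dd s'+\int_t^s\alpha_{s'}^\top\dd B_{s'}+\int_t^s\!\!\int_E\beta_{s'}(e)\tilde N(\dd e,\dd s'),
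\]
a penalty $d\ge0$ that vanishes exactly on $\Gamma$, and the functions
\begin{align}
W(t,a,b)&=\inf_{u,\alpha,\beta}\E\Bigl[(m(x_T)-y_T)^++\int_t^Td(x_s)\dd s\Bigr],\label{W}\\
Z(t,a)&=\inf\{b\ge0\mid W(t,a,b)=0\}.\nonumber
\end{align}
By \cite[Theorem 3.2]{Moon}, $V=Z$ \emph{provided that the infimum in \eqref{W} is attained}. Without attainment, $W=0$ only supplies controls whose expected violation of the constraint is small. Their trajectories may still go far from $\Gamma$ with positive probability.

Our first main result (Theorem \ref{T1}) needs no attainment. Let $V_\eps$ be the value of \eqref{V} when $\Gamma$ is replaced by its closed $\eps$-neighborhood and the controller may shift the state argument of $\sigma$ and $\chi$ by at most $\eps$. The constraint still holds almost surely, and the controls are still ordinary controls adapted to the given noise. Under the continuity and Lipschitz Assumptions \ref{A1}--\ref{A3}, we prove that
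\begin{equation}\label{main}
Z(t,a)=\lim_{\eps\downarrow0}V_\eps(t,a),\qquad t<T,\ a\in\R^n.
\end{equation}
Thus $V=Z$ holds exactly when the value is stable under this perturbation, a condition strictly weaker than attainment. At each such $(t,a)$, the level-set formula is exact for all but countably many of the perturbed problems (Corollary \ref{C1}). If the noise is nonexpansive (Assumption \ref{A4}), the dynamics need not be perturbed. Example \ref{E1} shows that both perturbations are needed in general.

Our second main result (Theorems \ref{T3} and \ref{T4}) holds under the same Assumptions \ref{A1}--\ref{A3}. Among functions with $|W-b^-|\le C(1+|a|)$, the function $W$ is the unique viscosity solution of
\begin{equation}\label{hjb}
\begin{cases}
\max\{-\partial_tW+H[W],\,-\partial_{bb}W\}=0&\text{in }[0,T)\times\R^n\times\R,\\
W(T,a,b)=(m(a)-b)^+,
\end{cases}
\end{equation}
where $H$ is the nonlocal Hamiltonian of \cite{Moon}. We allow $\pi(E)=\infty$, compare semicontinuous solutions, and impose no condition at $b=0$. The equation in \cite[Section 4]{Moon} lacks the term $-\partial_{bb}W$, and Example \ref{E2} shows that $W$ need not be a supersolution of that equation. In the Brownian case, the eigenvalue formulation of \cite{BPZ} accounts for this term.

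The closest earlier work on removing attainment is by Germain, Pham and Warin \cite{GPW}, for McKean-Vlasov diffusions. They bound $V$ above by the level-set values of tightened constraints, and prove $V=Z$ for linear-convex models. For the constraint $\E\,d(x_s)\le0$ every such tightening is infeasible, so that bound is infinite. Other treatments of Brownian problems impose conditions at the boundary of the constraint set \cite{BN,BDE}. Viability, and its approximate version in expectation, are studied in \cite{BPQR,BJ,PZ}. For deterministic systems, \eqref{main} is classical in view of the Filippov-Wa\.zewski theorem \cite{AC}.

The main step towards \eqref{main} turns a small violation in expectation into an almost sure bound. We follow a nearly feasible control until its state strays slightly from an approximate viability kernel, and then restart with a more accurate control. The tolerances of the successive stages are summable. A single jump could overshoot any tolerance. To prevent this, we first project the state and the control onto the pairs whose jumps land in the kernel.

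For \eqref{hjb}, we write $W$ as a Legendre transform of value functions with compact control set. Such duality appears in \cite{BET,PTZ}, and the randomization behind it follows \cite{Pf}. We approximate these value functions by smooth subsolutions, in the spirit of \cite{FV}, using Krylov's shaking of the coefficients \cite{Kr}. The shift in the definition of $V_\eps$ is also a form of shaking. A smoothed maximum of two such subsolutions is strictly convex in $b$, which lets us prove comparison without doubling variables.

Section \ref{S2} gives the setting, and Section \ref{S3} characterizes the zero-level set. Sections \ref{S4} and \ref{S5} treat existence and uniqueness for \eqref{hjb}. Section \ref{S6} constructs the feasible controls. Two appendices contain the proofs of technical lemmas.

\section{Notation and Problem Statement}\label{S2}

\subsection{Notation}
The Brownian motion has dimension $r\ge1$. The mark space $E$ is a Borel subset of a Euclidean space with $0\notin E$. The Poisson measure $N$ has intensity $\pi(\dd e)\dd s$, where $\int_E(1\wedge|e|^2)\pi(\dd e)<\infty$. We write $G^2$ for the scalar or vector valued space $L^2(\pi)$. The symbol $|\cdot|$ denotes the Euclidean, Frobenius or $G^2$ norm, according to its argument. We set $b^-=\max\{-b,0\}$, $\inf\emptyset=\infty$ and $\Gamma_\eps=\{x\mid\dist(x,\Gamma)\le\eps\}$. Constants $C$ do not depend on the control.

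Let $\mathbb F^t=(\mathcal F^t_s)_{s\in[t,T]}$ be the augmented filtration generated by the increments of $(B,N)$ after time $t$. Let $\U_t$ be the set of $U$-valued $\mathbb F^t$-predictable processes. In \eqref{V} and \eqref{W} we take $u\in\U_t$, and $\alpha,\beta$ are square integrable $\mathbb F^t$-predictable processes with values in $\R^r$ and $G^2$. In \cite{Moon}, controls may also depend on the noise before $t$. Conditioning on that noise shows that this changes neither $V$ nor $W$.

\subsection{Problem Statement}
We use the assumptions of \cite{Moon} on the data, with continuity of $\chi$ understood in the norm of $G^2$.

\begin{assumption}\label{A1}
$U$ is a compact subset of a Euclidean space, and $\chi$ is Borel. The maps $f,\sigma,\chi$ are continuous from $[0,T]\times\R^n\times U$ to $\R^n$, $\R^{n\times r}$ and $G^2$, respectively. They are $L$-Lipschitz in $x$ and bounded by $L(1+|x|)$.
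\end{assumption}

We call a pair of real functions $g(s,x,u)$, $\bar g(x)$ a \emph{regular cost} if both are continuous, and Lipschitz in $x$ uniformly in $(s,u)$.

\begin{assumption}\label{A2}
$(l,m)$ is a regular cost and $l,m\ge0$.
\end{assumption}

\begin{assumption}\label{A3}
$d:\R^n\to[0,\infty)$ is Lipschitz and $\{d=0\}=\Gamma$.
\end{assumption}

All data are extended to $s\in\R$ by their values at $0$ and $T$. Let $\tau$ be an $\mathbb F^t$-stopping time in $[t,T]$, let $\xi\in L^2(\mathcal F^t_\tau)$, and let $u\in\U_t$. We write $x=x^{\tau,\xi;u}$ for the solution of \eqref{sde} started at $(\tau,\xi)$, with $x_s=\xi$ for $s\le\tau$. The It\^o isometry and the inequalities of Doob and Gronwall give
\begin{equation}\label{est}
\begin{gathered}
\E\sup_s|x_s|^2\le C(1+\E|\xi|^2),\qquad \E\sup_s|x_s-x_s^{\tau,\xi';u}|^2\le C\E|\xi-\xi'|^2,\\
\E\sup_{\theta\le s\le(\theta+h)\wedge T}|x_s-x_\theta|^2\le C(1+\E|\xi|^2)h
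\end{gathered}
\end{equation}
for every stopping time $\theta$ in $[t,T]$. Convergence \emph{in measure} refers to $\dd s\otimes\Pb$ on $\{\tau<s\le T\}$. The next two lemmas are standard in nature and are proved in Appendix \ref{AppA}.

\begin{lemma}\label{stab}
Suppose that Assumption \ref{A1} holds, and let $(g,\bar g)$ be a regular cost. Let $u^j,\hat u^j\in\U_t$ and $x^j=x^{\tau,\xi;u^j}$, and let $\vartheta^j$ be real predictable processes. Suppose that $\hat u^j-u^j\to0$ and $\vartheta^j\to0$ in measure.
\begin{enumerate}
\item[(i)] Let $\hat y^j$ be predictable, with $|\hat y^j_s|\le C(1+|x^j_{s-}|)$ and $\hat y^j-x^j\to0$ in measure. For $k\in\{f,g,\sigma,\chi\}$, the integral of
\[
k(s+\vartheta^j_s,\hat y^j_s,\hat u^j_s)-k(s,x^j_{s-},u^j_s)
\]
against the corresponding integrator $\dd s$, $\dd B$ or $\tilde N$ tends to zero in probability, uniformly on $[\tau,T]$.
\item[(ii)] Let $v^j$ be uniformly bounded and predictable, with $v^j\to0$ in measure. Let $\hat x^j$ start at $(\tau,\xi)$, with $f,\sigma,\chi,g$ evaluated at $(s+\vartheta^j_s,\hat x^j_{s-}+v^j_s,\hat u^j_s)$. Then $\sup_s|\hat x^j_s-x^j_s|\to0$ in probability, and the difference of the two random costs tends to zero in $L^1$.
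\end{enumerate}
\end{lemma}

\begin{lemma}\label{dpp}
Suppose that Assumption \ref{A1} holds. For a regular cost, let
\[
I(\tau,\xi;u)=\E\Bigl[\int_\tau^Tg(s,x_s,u_s)\dd s+\bar g(x_T)\Bigr],\qquad w(t,a)=\inf_{u\in\U_t}I(t,a;u).
\]
Then $|w(t,a)-w(t',a')|\le C|a-a'|+C(1+|a|)|t-t'|^{1/2}$, and
\begin{gather}
\inf_{u\in\U_t}I(\tau,\xi;u)=\E\,w(\tau,\xi),\label{dp1}\\
w(t,a)=\inf_{u\in\U_t}\E\Bigl[\int_t^sg(s',x_{s'},u_{s'})\dd s'+w(s,x_s)\Bigr],\qquad t\le s\le T.\label{dp2}
\end{gather}
\end{lemma}

We now define the \emph{problem with tolerance $\eps\ge0$}. Its controls are pairs $(u,v)$, where $u\in\U_t$ and $v$ is an $\R^n$-valued $\mathbb F^t$-predictable process with $|v|\le\eps$. Its state solves
\begin{equation}\label{sdev}
\begin{aligned}
\dd x_s={}&f(s,x_s,u_s)\dd s+\sigma(s,x_s+v_s,u_s)\dd B_s\\
&+\int_E\chi(s,x_{s-}+v_s,u_s,e)\tilde N(\dd e,\dd s).
\end{aligned}
\end{equation}
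A pair is \emph{$\eps$-feasible} if almost surely $x_s\in\Gamma_\eps$ for all $s\in[t,T]$. The cost $J(t,a;u,v)$ uses the same $l$ and $m$, and $V_\eps(t,a)$ is its infimum over $\eps$-feasible pairs. Thus $V_0=V$, and $V_\eps$ is nonincreasing in $\eps$. This problem again satisfies Assumptions \ref{A1}--\ref{A3}, with control set $U\times\{|v|\le\eps\}$ and penalty $\dist(\cdot,\Gamma_\eps)$. We denote its auxiliary functions by $W_\eps$ and $Z_\eps$.

The following condition is used only where it is explicitly mentioned.

\begin{assumption}[Nonexpansive noise]\label{A4}
For all $s,u,x,x'$, put $\Delta=x-x'$, $\Delta_\sigma=\sigma(s,x,u)-\sigma(s,x',u)$ and $\Delta_\chi(e)=\chi(s,x,u,e)-\chi(s,x',u,e)$. Then
\[
\Delta_\sigma^\top\Delta=0,\qquad|\Delta+\Delta_\chi(e)|\le|\Delta|\ \ \forall e\in E,\qquad\int_E|\langle\Delta,\Delta_\chi(e)\rangle|\pi(\dd e)\le L|\Delta|^2.
\]
\end{assumption}

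It holds, for example, when $\sigma$ and $\chi$ depend on the control but not on the state.

\section{Characterization of the Backward Reachable Set}\label{S3}

\subsection{Properties of $W$}
For $\lambda\in[0,1]$, let
\[
D(t,a;u)=\E\int_t^Td(x_s)\dd s,\qquad w^\lambda(t,a)=\inf_{u\in\U_t}\{\lambda J(t,a;u)+D(t,a;u)\}.
\]

\begin{lemma}\label{dual}
Suppose that Assumptions \ref{A1}--\ref{A3} hold. Then
\begin{equation}\label{leg}
W(t,a,b)=\inf_{u\in\U_t}\{(J(t,a;u)-b)^++D(t,a;u)\}=\max_{\lambda\in[0,1]}\{w^\lambda(t,a)-\lambda b\}.
\end{equation}
Hence $W$ is continuous, it is convex in $b$ with slopes in $[-1,0]$, and $0\le W-b^-\le C(1+|a|)$. Moreover, $w^\lambda(t,a)=\min_b\{W(t,a,b)+\lambda b\}$, and the minimum is attained in $[0,C(1+|a|)]$.
\end{lemma}

\begin{proof}
The case $t=T$ is immediate, so let $t<T$. For fixed $u$, let $X=\int_t^Tl\dd s+m(x_T)$. As in \cite{BD}, the martingale representation theorem \cite[Theorem 5.3.5]{App} shows that the sum $M$ of the stochastic integrals in $y_T$ ranges over all centered variables in $L^2(\mathcal F^t_T)$. Jensen's inequality gives $\E(X-b-M)^+\ge(J-b)^+$, with equality for $M=X-J$. This proves the first identity.

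Next, the closure of the bounded set $\{(J,D)(t,a;u)\mid u\in\U_t\}$ is convex. To see this, take $u^1,u^2\in\U_t$ and $\theta\in[0,1]$. The fields $\mathcal F^{t+h}_s$, $h>0$, generate $\mathcal F^t_s$. So there are $u^{i,h}\in\U_{t+h}$, extended by a constant on $[t,t+h]$, that tend to $u^i$ in measure as $h\downarrow0$. Choose an event of probability $\theta$ determined by $B_{t+h}-B_t$. After time $t+h$, use $u^{1,h}$ on this event and $u^{2,h}$ on its complement. By independence, \eqref{est} and Lemma \ref{stab}, the resulting pair $(J,D)$ tends to $\theta(J,D)(t,a;u^1)+(1-\theta)(J,D)(t,a;u^2)$.

Since $(J-b)^+=\max_{\lambda\in[0,1]}\lambda(J-b)$, the minimax theorem gives the second identity. The other claims follow from Lemma \ref{dpp}, the bound $0\le J\le C(1+|a|)$, and the fact that $(J-b)^++\lambda b$ has the minimum $\lambda J$ at $b=J$.
\end{proof}

\subsection{The Zero-Level Set}
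Let $\mathcal R^\eps_t$ be the backward reachable set of the problem with tolerance $\eps$. It consists of those $(a,b)$ for which some $\eps$-feasible $(u,v)$ and some $(\alpha,\beta)$ give $y_T\ge m(x_T)$ almost surely. By the first step of the preceding proof, this means that some $\eps$-feasible pair has cost at most $b$.

\begin{theorem}\label{T1}
Suppose that Assumptions \ref{A1}--\ref{A3} hold, and let $t<T$. Then:
\begin{enumerate}
\item[(i)] $W(t,a,b)=0$ if and only if $(a,b+\eps)\in\mathcal R_t^\eps$ for every $\eps>0$.
\item[(ii)] $Z(t,a)=\sup_{\eps>0}V_\eps(t,a)$ in $[0,\infty]$. In particular, $Z$ does not depend on the choice of $d$, and $V(t,a)=Z(t,a)$ if and only if $V_\eps(t,a)\to V(t,a)$ as $\eps\downarrow0$.
\item[(iii)] If Assumption \ref{A4} also holds, then (i) and (ii) remain true when only $v=0$ is allowed in the definitions of $\mathcal R^\eps_t$ and $V_\eps$.
\end{enumerate}
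\end{theorem}

The theorem rests on the following result, which is proved in Section \ref{S6}.

\begin{theorem}\label{T2}
Suppose that Assumptions \ref{A1}--\ref{A3} hold. Let $t<T$, and let $u^j\in\U_t$ satisfy $D(t,a;u^j)\to0$. For every $\eps>0$ there are $\eps$-feasible pairs $(\bar u^j,\bar v^j)$ such that
\[
J(t,a;\bar u^j,\bar v^j)-J(t,a;u^j)\to0.
\]
If Assumption \ref{A4} also holds, one can take $\bar v^j=0$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $W(t,a,b)=0$. By \eqref{leg}, there are $u^j$ with $D(t,a;u^j)\to0$ and $\limsup_jJ(t,a;u^j)\le b$. Theorem \ref{T2} gives $V_\eps(t,a)\le b$ for all $\eps>0$. This in turn implies $(a,b+\eps)\in\mathcal R^\eps_t$ for all $\eps>0$.

Conversely, let $(u,v)$ be $\eps$-feasible with cost at most $b+\eps$. By Gronwall's inequality, its state $x$ satisfies $\E\sup_s|x_s-x_s^{t,a;u}|^2\le C\eps^2$. Since $d\le C\dist(\cdot,\Gamma)$, we get $J(t,a;u)\le b+C\eps$ and $D(t,a;u)\le C\eps$. Hence $W(t,a,b)\le C\eps$. If such pairs exist for all $\eps>0$, then $W(t,a,b)=0$.

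The three conditions are therefore equivalent, which proves (i) and (ii). The same argument proves (iii).
\end{proof}

\begin{corollary}\label{C1}
Suppose that Assumptions \ref{A1}--\ref{A3} hold. On $[0,T)\times\R^n$,
\begin{equation}\label{sand}
Z_\eps\le V_\eps\le Z_{\eps'}\qquad\text{for }0\le\eps'<\eps.
\end{equation}
At each point of this set, $V_\eps=Z_\eps$ for all but countably many $\eps>0$. Moreover, for $\eps$ outside a single countable set, $Z_\eps$ is the lower semicontinuous envelope of $V_\eps$ on $[0,T)\times\R^n$, and $V_\eps=Z_\eps$ almost everywhere.
\end{corollary}

\begin{proof}
The first inequality follows from \eqref{leg}. For the second, apply Theorem \ref{T1} to the problem with tolerance $\eps'$, with the further tolerance $\eps-\eps'$. The two shifts add up to at most $\eps$, and $(\Gamma_{\eps'})_{\eps-\eps'}\subset\Gamma_\eps$. Consequently $V_\eps(t,a)=Z_\eps(t,a)$ at each continuity point of the monotone map $\eps\mapsto Z_\eps(t,a)\in[0,\infty]$.

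Now let $O$ run through a countable base of $[0,T)\times\R^n$. Discard the discontinuity points of the monotone maps $\eps\mapsto\inf_OZ_\eps$ and $\eps\mapsto\iint\exp(-|a|)\arctan Z_\eps\dd t\dd a$. For the remaining $\eps$, \eqref{sand} gives $V_\eps=Z_\eps$ almost everywhere and $\inf_OV_\eps=\inf_OZ_\eps$ for every $O$. Finally, $Z_\eps$ is lower semicontinuous, since $\{Z_\eps\le b\}=\{W_\eps(\cdot,\cdot,b)=0\}$.
\end{proof}

The next consequence concerns the unperturbed value $V$ and allows nonconvex costs.

\begin{corollary}\label{C2}
Suppose that Assumptions \ref{A1}--\ref{A4} hold, that $U$ and $\Gamma$ are convex, and that $f,\sigma,\chi$ are affine in $(x,u)$. Let $t<T$. Suppose that, for some $u^0\in\U_t$ and $\delta>0$, the closed ball of radius $\delta$ about $x_s^{t,a;u^0}$ lies in $\Gamma$ for all $s$, almost surely. Then $V(t,a)=Z(t,a)$.
\end{corollary}

\begin{proof}
We have $Z\le V<\infty$ at $(t,a)$, and we may take $d=\dist(\cdot,\Gamma)$. Choose $u^j$ with $D(t,a;u^j)\to0$ and $\limsup_jJ(t,a;u^j)\le Z(t,a)$. For $\theta\in(0,1)$, let $\Gamma'$ be the set of centers of closed balls of radius $\theta\delta$ contained in $\Gamma$.

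The state of $u^{j,\theta}=(1-\theta)u^j+\theta u^0$ is the same convex combination of the two states. Its distance to $\Gamma'$ is thus at most $d(x^{t,a;u^j}_s)$. Since $\Gamma'_{\theta\delta}\subset\Gamma$, Theorem \ref{T2} for $\Gamma'$ gives $V(t,a)\le\limsup_jJ(t,a;u^{j,\theta})$. By Lemma \ref{stab}, $\sup_j|J(t,a;u^{j,\theta})-J(t,a;u^j)|\to0$ as $\theta\downarrow0$.
\end{proof}

\subsection{Sharpness}

\begin{example}\label{E1}
Let $n=r=1$, let $\pi$ be a unit point mass, and take $U=[-1,1]$, $\Gamma=[-R,R]$, $l=1-|u|$, $m=0$ and
\[
\dd x_s=u_s\dd s+\kappa x_s\dd B_s+\nu x_{s-}\dd\tilde N_s,\qquad x_0=0.
\]
Assumption \ref{A4} holds exactly when $\kappa=0$ and $|1+\nu|\le1$. We claim that $Z(0,0)=0$ and that, for every $R>0$,
\[
V(0,0)=\begin{cases}0&\text{if Assumption \ref{A4} holds},\\T&\text{otherwise.}\end{cases}
\]

Let $u^j$ alternate between $1$ and $-1$ on intervals of length $T/j$. Its cost is zero, and Gronwall's inequality gives $\E\sup_s|x^j_s|^2\le Cj^{-2}$. So $Z(0,0)=0$ for every $R\ge0$. Under Assumption \ref{A4}, Theorem \ref{T1}(iii) for the set $\{0\}$ gives $V(0,0)=0$ for $R>0$.

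If Assumption \ref{A4} fails, then
\[
\Lambda_k=\frac{k(2k-1)\kappa^2+(1+\nu)^{2k}-1-2k\nu}{2k}\to\infty\quad\text{as }k\to\infty.
\]
For a feasible control, put $M_k(s)=(\E x_s^{2k})^{1/(2k)}\le R$. It\^o's formula and H\"older's inequality give $M_k'\ge\Lambda_kM_k-1$ almost everywhere on $\{M_k>0\}$. If $M_1(s)>0$ for some $s<T$, then for large $k$
\[
R\ge M_k(T)\ge(M_1(s)-\Lambda_k^{-1})\exp(\Lambda_k(T-s)),
\]
which is impossible. Thus $x=0$ and $u=0$ almost everywhere, so $V(0,0)=T$. No bounded enlargement of $\Gamma$ closes this gap, and the shift $v$ is needed in Theorem \ref{T1}.

If $\kappa=\nu=R=0$, the shift has no effect and $V(0,0)=T$. So the enlargement of $\Gamma$ is needed too.

Finally, take $\kappa=\nu=0$, $R>0$ and $l=1-|u|+|x|$. Then $V(0,0)=Z(0,0)=0$, but no control has zero cost, so $W(0,0,0)$ is not attained. Attainment implies $V=Z$ by \cite[Theorem 3.2]{Moon}. Hence the condition in Theorem \ref{T1}(ii) is strictly weaker than attainment.
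\end{example}

\section{The Hamilton-Jacobi-Bellman Equation: Existence of a Viscosity Solution}\label{S4}

Write $z=(a,b)$. For $(u,\alpha,\beta)\in U\times\R^r\times G^2$, define
\[
\hat f=\begin{bmatrix}f\\-l\end{bmatrix},\qquad\hat\sigma=\begin{bmatrix}\sigma\\\alpha^\top\end{bmatrix},\qquad\hat\chi=\begin{bmatrix}\chi\\\beta\end{bmatrix},
\]
with the data evaluated at $(t,a,u)$, and
\begin{align*}
\Lc^{u,\alpha,\beta}\phi(t,z)={}&\langle D\phi,\hat f\rangle+\tfrac12\Tr(\hat\sigma\hat\sigma^\top D^2\phi)\\
&+\int_E[\phi(t,z+\hat\chi(e))-\phi(t,z)-\langle D\phi,\hat\chi(e)\rangle]\pi(\dd e),\\
H[\phi](t,z)={}&\sup_{u,\alpha,\beta}\{-\Lc^{u,\alpha,\beta}\phi(t,z)\}-d(a).
\end{align*}
On functions of $(t,a)$ alone, the operator does not depend on $(\alpha,\beta)$ and is written $\Lc^u$.

A \emph{test function} is a smooth function $\phi$ on $[0,T]\times\R^{n+1}$, or on $[0,T]\times\R^n$, such that $D^2\phi$ is bounded and $\partial_t\phi$ has at most quadratic growth. Fix $(\alpha,\beta)$. By Taylor's formula and Assumption \ref{A1}, $(\partial_t+\Lc^{u,\alpha,\beta})\phi$ is continuous in $(t,z,u)$ and has at most quadratic growth. Hence It\^o's formula, localization and \eqref{est} give, as $s\downarrow t$,
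\begin{equation}\label{dyn}
\E\phi(s,x_s,y_s)=\phi(t,z)+\E\int_t^s(\partial_t+\Lc^{u_{s'},\alpha,\beta})\phi(t,z)\dd s'+o(s-t),
\end{equation}
uniformly in $u\in\U_t$. Running costs can be frozen at $(t,a)$ with the same error.

\begin{definition}
An upper semicontinuous real function $\underline W$ is a \emph{viscosity subsolution} of \eqref{hjb} if $\underline W(T,z)\le(m(a)-b)^+$ and
\[
\max\{-\partial_t\phi+H[\phi],-\partial_{bb}\phi\}(t,z)\le0
\]
whenever $\phi$ is a test function and $\underline W-\phi$ has a global maximum at $(t,z)$ with $t<T$. A \emph{supersolution} is a lower semicontinuous real function satisfying the reverse inequalities, with minima in place of maxima. A \emph{solution} is both.
\end{definition}

\begin{theorem}\label{T3}
Under Assumptions \ref{A1}--\ref{A3}, $W$ is a viscosity solution of \eqref{hjb}.
\end{theorem}

\begin{proof}
The terminal condition is clear. For constant $(u,\alpha,\beta)$ and $\lambda\in[0,1]$, \eqref{dp2} gives
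\[
w^\lambda(t,a)-\lambda b\le\E\Bigl[\int_t^sd(x_{s'})\dd s'+w^\lambda(s,x_s)-\lambda y_s\Bigr].
\]
By \eqref{leg}, $W(t,z)\le\E[\int_t^sd(x_{s'})\dd s'+W(s,x_s,y_s)]$. At a maximum of $W-\phi$, \eqref{dyn} therefore yields $-\partial_t\phi+H[\phi]\le0$. Letting $|\alpha|\to\infty$ also yields $\partial_{bb}\phi\ge0$. So $W$ is a subsolution.

Now let $W-\phi$ have the global minimum $0$ at $(t_0,a_0,b_0)$, with $t_0<T$. We may assume that $\partial_{bb}\phi>0$ there. Put $\lambda=-\partial_b\phi(t_0,a_0,b_0)$. The convex function $b\mapsto W(t_0,a_0,b)+\lambda b$ then has a strict minimum at $b_0$, so $\lambda\in(0,1)$.

By the implicit function theorem, there are a compact interval $I_0$ about $b_0$, a neighborhood $Q$ of $(t_0,a_0)$, and a smooth function $\bar b$ on $Q$ such that $\bar b(t,a)$ minimizes $\phi(t,a,b)+\lambda b$ over $I_0$. After shrinking $Q$, continuity and convexity ensure that $W(t,a,b)+\lambda b$ attains its global minimum in $I_0$. Thus
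\[
\psi_0(t,a):=\phi(t,a,\bar b(t,a))+\lambda\bar b(t,a)\le w^\lambda(t,a)\quad\text{on }Q,
\]
with equality at $(t_0,a_0)$.

Fix a smooth cut-off $\omega$ with values in $[0,1]$, supported in $Q$ and equal to $1$ on a ball of radius $r_0$ about $(t_0,a_0)$. Let $\eta>0$. Mollifying $w^\lambda$ and subtracting a small multiple of $(1+|a|^2)^{1/2}$ gives a test function $\psi_1$ with $w^\lambda-\eta(1+|a|)\le\psi_1\le w^\lambda$. Then $\psi=\omega\psi_0+(1-\omega)\psi_1$ touches $w^\lambda$ from below at $(t_0,a_0)$. By \eqref{dp2}, \eqref{dyn} and the compactness of $U$, some $u\in U$ satisfies
\begin{equation}\label{sup}
\partial_t\psi+\Lc^u\psi+\lambda l+d\le0\quad\text{at }(t_0,a_0).
\end{equation}

Define $\tilde b(a)=\bar b(t_0,a)$ if $(t_0,a)\in Q$. Otherwise let $\tilde b(a)$ be the least nonnegative minimizer of $W(t_0,a,b)+\lambda b$. This function is Borel, $|\tilde b(a)-b_0|\le C|a-a_0|$, and
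\begin{equation}\label{tb}
\phi(t_0,a,\tilde b(a))+\lambda\tilde b(a)\le\psi(t_0,a)+\eta(1+|a|)\mathbf 1_{\{|a-a_0|\ge r_0\}}.
\end{equation}
With the data evaluated at $(t_0,a_0,u)$, choose
\[
\alpha=\sigma^\top D\bar b(t_0,a_0),\qquad\beta(e)=\tilde b(a_0+\chi(e))-b_0.
\]
Then $\beta\in G^2$. Since $\partial_b\phi=-\lambda$ at the contact point, the chain rule gives there
\[
\partial_t\psi=\partial_t\phi,\qquad D\psi=D_a\phi,\qquad\Tr(\sigma\sigma^\top D^2\psi)=\Tr(\hat\sigma\hat\sigma^\top D^2\phi).
\]
By \eqref{tb}, the nonlocal term of $\phi$ exceeds that of $\psi$ by at most
\[
\eta\int_{\{|\chi(e)|\ge r_0\}}(1+|a_0+\chi(e)|)\pi(\dd e)\le C\eta,
\]
where $C$ does not depend on $\eta$ or $u$. Hence \eqref{sup} gives $\partial_t\phi+\Lc^{u,\alpha,\beta}\phi+d\le C\eta$. Letting $\eta\downarrow0$, we obtain $-\partial_t\phi+H[\phi]\ge0$.
\end{proof}

\begin{example}\label{E2}
The term $-\partial_{bb}W$ cannot be dropped. Let $\pi(E)<\infty$, $n=1$, $T=1/2$, $U=[-1,1]$, $f=u$, $\sigma=\chi=m=0$, and
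\[
l(x)=2(2+x-x^2)^+,\qquad d(x)=(2-x-x^2)^+.
\]
For $|a|\le1/6$, put $\mu=(1+2a)/(1-2a)\in[1/2,2]$. For $|x|\le1$ we have $\frac\mu2l(x)+d(x)=(1+\mu)(2+a^2-(x-a)^2)$. With $h=T-t$, it follows that
\[
\phi_0(t,a,b):=(1+\mu)\bigl[(2+a^2)h-h^3/3\bigr]-\mu b/2=w^{\mu/2}(t,a)-\mu b/2\le W(t,a,b).
\]
Fix $t<T$ and $b_0=4h-2h^3/3$. At $a=0$, the average of the pairs $(J,D)$ for $u\equiv1$ and $u\equiv-1$ is $(b_0,b_0/2)$. By the convexity shown in the proof of Lemma \ref{dual}, $W=\phi_0=b_0/2$ at $(t,0,b_0)$.

Take a smooth $\psi$ with bounded derivatives and $w^{1/2}-\eta\le\psi\le w^{1/2}$. Take a compactly supported cut-off $\omega$ that equals $1$ near $(t,0,b_0)$ and vanishes for $|a|\ge1/6$. Then $\phi=\omega\phi_0+(1-\omega)(\psi-b/2)$ touches $W$ globally from below at $(t,0,b_0)$. At that point,
\[
-\partial_t\phi=4-2h^2,\qquad\partial_a\phi=0,\qquad\partial_b\phi=-\tfrac12,\qquad\partial_{bb}\phi=0,
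\]
and the nonlocal term contributes at most $\eta\pi(E)$ to $H[\phi]$. Therefore
\[
-\partial_t\phi+H[\phi]\le-2h^2+\eta\pi(E)<0
\]
for small $\eta$. So $W$ is not a supersolution in the sense of \cite[Definition 4.1]{Moon}.
\end{example}

\section{Uniqueness of the Viscosity Solution}\label{S5}

\begin{theorem}\label{T4}
Suppose that Assumptions \ref{A1}--\ref{A3} hold. Let $\underline W$ be a subsolution and $\overline W$ a supersolution of \eqref{hjb}, with
\[
\underline W\le C(1+|a|+|b|),\qquad\overline W\ge b^--C(1+|a|).
\]
Then $\underline W\le W\le\overline W$. In particular, $W$ is the only viscosity solution for which $|W-b^-|/(1+|a|)$ is bounded.
\end{theorem}

We use the following version of Krylov's approximation, proved in Appendix \ref{AppB}.

\begin{lemma}\label{kry}
In the setting of Lemma \ref{dpp}, there are test functions $\psi_\delta$, $\delta\in(0,1]$, with bounded spatial gradient, such that $\psi_\delta\to w$ pointwise as $\delta\downarrow0$ and
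\[
\partial_t\psi_\delta+\Lc^u\psi_\delta+g\ge0\quad\forall u\in U,\qquad\psi_\delta(T,a)\le\bar g(a)+C\sqrt\delta\,(1+|a|).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T4}]
\emph{Step 1: $W\le\overline W$.} Fix distinct $\lambda_1,\lambda_2\in(0,1)$ and $\eta>0$. Let $\psi^i_\delta$ be given by Lemma \ref{kry} for the cost $(\lambda_il+d,\lambda_im)$. The functions $F_i=\psi^i_\delta(t,a)-\lambda_ib$ satisfy $(\partial_t+\Lc^{u,\alpha,\beta})F_i\ge-d$ for all $(u,\alpha,\beta)$. Put
\[
\Phi=\eta\log\frac{\exp(F_1/\eta)+\exp(F_2/\eta)}2,
\]
so that $\max_iF_i-\eta\log2\le\Phi\le\max_iF_i$. As a function of $(F_1,F_2)$, $\Phi$ is convex, with partial derivatives $p_1,p_2>0$ of sum $1$. Using convexity in both the second-order and the nonlocal term, we get
\[
(\partial_t+\Lc^{u,\alpha,\beta})\Phi\ge\sum_ip_i(\partial_t+\Lc^{u,\alpha,\beta})F_i\ge-d,\qquad\partial_{bb}\Phi=\frac{p_1p_2(\lambda_1-\lambda_2)^2}\eta>0.
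\]

Choose $k$ so large that $q=\exp(k(T-t))(1+|a|^2)$ satisfies $(\partial_t+\Lc^u)q\le-1$ for all $u$. The test function $\phi=\Phi-\eta q$ then satisfies $-\partial_t\phi+H[\phi]\le-\eta$ and $-\partial_{bb}\phi<0$ everywhere. For small $\delta$ we also have $\phi(T,z)\le(m(a)-b)^+$. Moreover,
\[
\overline W-\phi\ge b^-+\min_i\lambda_ib+\eta|a|^2-C(1+|a|)\to\infty\quad\text{as }|z|\to\infty.
\]
So $\overline W-\phi$ attains its minimum, and the supersolution property forces it to do so at $t=T$. Hence $\overline W\ge\phi$. Letting $\delta\downarrow0$ and then $\eta\downarrow0$ gives $\overline W\ge w^{\lambda_1}-\lambda_1b$. Since $w^\lambda$ is continuous in $\lambda$, \eqref{leg} gives $\overline W\ge W$.

\emph{Step 2: $\underline W\le W$.} Fix a constant $(u,\alpha,\beta)$, a time $s\in(0,T]$, and a Lipschitz function $\bar g\ge\underline W(s,\cdot)$. The system for $(x,y)$ satisfies Assumption \ref{A1} with a one-point control set. Apply Lemma \ref{kry} to this system on $[0,s]$, with the cost $(-d,-\bar g)$. For $\eta>0$, large $k$ and small $\delta$, the function
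\[
\phi=-\psi_\delta+\eta\exp(k(s-t))(1+|z|^2)
\]
satisfies $(\partial_t+\Lc^{u,\alpha,\beta})\phi+d\le-\eta$ and $\phi(s,\cdot)\ge\bar g$.

The function $\underline W-\phi$ attains its maximum over $[0,s]\times\R^{n+1}$. Suppose this happens at a time $t<s$. Interpolating in time, between $t$ and $s$, from $\phi$ to a large multiple of $1+|z|^2$ gives a test function on $[0,T]$ with the same maximum point. This contradicts the subsolution property. Hence $\underline W\le\phi$ on $[0,s]\times\R^{n+1}$.

Let $\delta\downarrow0$ and then $\eta\downarrow0$. Next let $\bar g$ decrease to $\underline W(s,\cdot)$, which is possible by upper semicontinuity and the growth bound. For $t\le s$ we obtain
\[
\underline W(t,z)\le\E\Bigl[\int_t^sd(x_{s'})\dd s'+\underline W(s,x_s,y_s)\Bigr].
\]
By successive conditioning, $\underline W(t,z)$ is at most the expectation in \eqref{W} for every predictable step control $(u,\alpha,\beta)$ with finitely many values. These controls are dense in $L^2$. The expectation is continuous in the control, by Lemma \ref{stab} and the It\^o isometry. Thus $\underline W\le W$.
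\end{proof}

\subsection*{Concluding Remarks}
Under Assumptions \ref{A1}--\ref{A3}, solving \eqref{hjb} determines $\lim_{\eps\downarrow0}V_\eps$ for $t<T$. Example \ref{E1} shows that it need not determine $V$ itself. The construction in the next section is qualitative and gives no rate in \eqref{main}. Finding such rates under geometric conditions on $\Gamma$ is a natural next problem.

\section{Proof of Theorem \ref{T2}}\label{S6}

Fix $(t,a)$ and $(u^j)$ as in the theorem. Stopping times refer to $\mathbb F^t$, and constants may depend on $a$.

\subsection{The Approximate Viability Kernel}
Let $\bar D$ and $p$ be the functions $I$ and $w$ of Lemma \ref{dpp} for the cost $(g,\bar g)=(d,d)$. For $s\in[t,T]$, put
\[
K_s=\{y\in\R^n\mid p(s,y)=0\},\qquad\rho(s,y)=\dist(y,K_s).
\]
By \eqref{est}, $\E\,d(x_T^{t,a;u})\le D(t,a;u)/h+C\sqrt h$ for $0<h\le T-t$. Hence $\bar D(t,a;u^j)\to0$, and $a\in K_t$.

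Let $\tau$ be a stopping time and let $\xi\in L^2(\mathcal F^t_\tau)$ satisfy $\xi\in K_\tau$ almost surely. A sequence of controls, again written $(u^j)$, is \emph{nearly feasible from $(\tau,\xi)$} if $\bar D(\tau,\xi;u^j)\to0$. Such a sequence exists by \eqref{dp1}. We write $x^j=x^{\tau,\xi;u^j}$.

For each stopping time $\theta\in[\tau,T]$, \eqref{dp1} gives $\E\,p(\theta,x^j_\theta)\le\bar D(\tau,\xi;u^j)$. Stopping when $p$ first exceeds a given level, we obtain
\begin{equation}\label{pz}
\sup_{s\in[\tau,T]}p(s,x^j_s)\to0\quad\text{in probability.}
\end{equation}

\begin{lemma}\label{ker}
For $s\in[t,T]$, we have $\emptyset\ne K_s\subset\Gamma$. The function $\rho$ is lower semicontinuous, $1$-Lipschitz in $y$, and bounded by $C(1+|y|)$. Moreover,
\begin{equation}\label{fw}
\rho(s',y)\le\rho(s,y)+C(1+|y|)\sqrt{s'-s},\qquad t\le s\le s'\le T.
\end{equation}
In particular, $\rho$ is right continuous in time.
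\end{lemma}

\begin{proof}
Clearly $K_T=\Gamma$. Let $s<T$ and $y\in K_s$, and take a nearly feasible sequence from $(s,y)$. By \eqref{est}, $h\,d(y)\le\bar D(s,y;u^j)+C(1+|y|)h^{3/2}$ for $h\le T-s$. Letting $j\to\infty$ and then $h\downarrow0$ gives $y\in\Gamma$.

By \eqref{est} again, $x^j_{s'}$ lies in the closed ball of radius $C(1+|y|)\sqrt{s'-s}$ about $y$ with probability at least $1/2$. By \eqref{pz} and compactness, this ball meets $K_{s'}$. Taking $(s,y)=(t,a)$ gives nonemptiness and the growth bound. Taking a nearest point of $K_s$ gives \eqref{fw}. Lower semicontinuity holds because $\{p=0\}$ is closed.
\end{proof}

The sets $K_s$ may be discontinuous in $s$, so a small value of $p$ need not force a small value of $\rho$ uniformly in time. The next lemma confines this difficulty to a small set of times.

\begin{lemma}\label{small}
Let $I_0$ be a bounded interval and $\mathcal X$ a closed subset of a Euclidean space. Let $F\ge0$ be continuous and $\varphi$ lower semicontinuous on $I_0\times\mathcal X$. Suppose that each $\varphi(s,\cdot)$ is continuous and vanishes wherever $F(s,\cdot)$ does. Then for $R,\gamma>0$, the Lebesgue measure of
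\[
S_\eta=\{s\mid\exists x\in\mathcal X:\ |x|\le R,\ F(s,x)\le\eta,\ \varphi(s,x)>\gamma\}
\]
tends to zero as $\eta\downarrow0$.
\end{lemma}

\begin{proof}
Each $S_\eta$ is the projection of a $\sigma$-compact set, so it is measurable. These sets decrease as $\eta\downarrow0$. If some $s$ belonged to all of them, compactness would give $x$ with $F(s,x)=0$ and $\varphi(s,x)\ge\gamma$. So their intersection is empty.
\end{proof}

\begin{lemma}\label{near}
For every nearly feasible sequence, $\sup_{s\in[\tau,T]}\rho(s,x^j_s)\to0$ in probability.
\end{lemma}

\begin{proof}
Fix $R,\gamma,h>0$, and apply Lemma \ref{small} to $(F,\varphi)=(p,\rho)$. Choose $\eta>0$ and an open set $O\subset\R$ of measure less than $h$ that contains $S_\eta$. Let $(c_i,c_i')$ be the components of $O$, and put $s_i=(c_i\vee\tau)\wedge T$. Consider the event on which
\[
\sup_s|x^j_s|\le R,\qquad\sup_{s\ge\tau}p(s,x^j_s)\le\eta,\qquad\sup_i\sup_{s_i\le s\le c_i'\wedge T}|x^j_s-x^j_{s_i}|\le\gamma.
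\]
We use \eqref{pz} and \eqref{est}, summing the last estimate of \eqref{est} over $i$. The complement of this event has probability at most $CR^{-2}+Ch\gamma^{-2}+o(1)$ as $j\to\infty$.

On the event, $\rho(s,x^j_s)\le\gamma$ for $s\in[\tau,T]\setminus O$. If $s\in[\tau,T]\cap(c_i,c_i')$, then either $s_i=\tau$ or $s_i=c_i\notin O$. In both cases $\rho(s_i,x^j_{s_i})\le\gamma$, so \eqref{fw} gives $\rho(s,x^j_s)\le2\gamma+C(1+R)\sqrt h$. Let $j\to\infty$, $h\downarrow0$ and $R\to\infty$, in this order. Since $\gamma$ is arbitrary, the claim follows.
\end{proof}

\subsection{Control of the Jumps}
For $s\in[t,T)$, define
\[
A_s=\{(y,u)\in K_s\times U\mid y+\chi(s,y,u,e)\in K_s\text{ for $\pi$-a.e. }e\}.
\]

\begin{lemma}\label{proj}
Let $(u^j)$ be nearly feasible from $(\tau,\xi)$, and let $\gamma>0$. There are predictable processes $(\hat y^j,\hat u^j)$ such that $(\hat y^j-x^j,\hat u^j-u^j)\to0$ in measure and
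\[
(\hat y^j_s,\hat u^j_s)\in A_s,\qquad|\hat y^j_s-x^j_{s-}|\le\rho(s,x^j_{s-})+\gamma\qquad\text{for }\tau<s<T.
\]
\end{lemma}

\begin{proof}
Put $\varpi(e)=1\wedge|e|^2$, which is positive and $\pi$-integrable. The function
\[
F(s,y,u)=p(s,y)+\int_E\bigl[1\wedge p(s,y+\chi(s,y,u,e))\bigr]\varpi(e)\pi(\dd e)
\]
is continuous, and $A_s=\{F(s,\cdot,\cdot)=0\}$. At an atom $(e,s)$ of $N$ with $s>\tau$, we have $x^j_s=x^j_{s-}+\chi(s,x^j_{s-},u^j_s,e)$. The compensation formula therefore gives
\begin{multline*}
\E\int_\tau^T\bigl[F(s,x^j_{s-},u^j_s)-p(s,x^j_{s-})\bigr]\dd s\\
\le\E\Bigl[\Bigl(1\wedge\sup_{s\ge\tau}p(s,x^j_s)\Bigr)\int_t^T\!\!\int_E\varpi(e)N(\dd e,\dd s)\Bigr].
\end{multline*}
By \eqref{pz} and dominated convergence,
\begin{equation}\label{Fz}
F(s,x^j_{s-},u^j_s)\to0\quad\text{in measure.}
\end{equation}

We next show that for $s<T$, every $y\in K_s$ has some $u$ with $(y,u)\in A_s$. Take a nearly feasible sequence from $(s,y)$, and let $h<T-s$. On a subset of $(s,s+h)\times\Omega$ of measure at least $h/2$, its states are within $C(1+|y|)\sqrt h$ of $y$. By \eqref{Fz}, there is a point $(s_h,y_h,u_h)$ with
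\[
s<s_h<s+h,\qquad|y_h-y|\le C(1+|y|)\sqrt h,\qquad F(s_h,y_h,u_h)\le h.
\]
Any limit point $u$ of $u_h$ as $h\downarrow0$ satisfies $F(s,y,u)=0$.

Now put $\gamma'=\gamma/(1+\operatorname{diam}U)$ and
\[
\varphi(s,x,u)=\min\{|y-x|+\gamma'|u'-u|\mid(y,u')\in A_s\}.
\]
By the preceding paragraph, $\varphi(s,x,u)\le\rho(s,x)+\gamma$. The function $\varphi$ is Lipschitz in $(x,u)$, and it is lower semicontinuous because $\{F=0\}$ is closed. Lemma \ref{small}, \eqref{Fz} and \eqref{est} show that $\varphi(s,x^j_{s-},u^j_s)\to0$ in measure.

The sets of minimizers are nonempty and compact, and they have a Borel graph. Hence they admit a Borel selection \cite[Theorem 18.18]{Ke}. Evaluating this selection at $(s,x^j_{s-},u^j_s)$ gives $(\hat y^j_s,\hat u^j_s)$.
\end{proof}

At $s=T$ we set $(\hat y^j_T,\hat u^j_T)=(x^j_{T-},u^j_T)$.

\subsection{One Stage}
Put $c=2L+L^2/2$ and $\Theta_s=\exp(c(s-t))$.

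\begin{lemma}\label{stage}
Let $(u^j)$ be nearly feasible from $(\tau,\xi)$. Let $\delta\ge0$ and $\gamma>0$, and let $\zeta$ be $\mathcal F^t_\tau$-measurable with $|\zeta-\xi|\le\delta\Theta_\tau$. There are controls $\hat u^j$, square integrable predictable processes $v^j$, and stopping times $\theta^j\in[\tau,T]\cup\{\infty\}$ such that the solution $z^j$ of \eqref{sdev} from $(\tau,\zeta)$ has the following properties.
\begin{enumerate}
\item[(i)] $\Pb(\theta^j<\infty)\to0$.
\item[(ii)] Almost surely, $\rho(s,z^j_s)$ and $|v^j_s|$ are at most $(\delta+3\gamma)\Theta_s$ for $\tau<s\le\theta^j\wedge T$.
\item[(iii)] $\hat u^j-u^j\to0$ in measure, and $\sup_{s\ge\tau}(|z^j_s-x^j_s|-\delta\Theta_s)^+\to0$ in probability.
\end{enumerate}
Under Assumption \ref{A4}, one can take $v^j=0$.
\end{lemma}

\begin{proof}
Take $(\hat y^j,\hat u^j)$ from Lemma \ref{proj}. In the general case, let $z^j$ solve
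\[
\dd z^j_s=f(s,z^j_s,\hat u^j_s)\dd s+\sigma(s,\hat y^j_s,\hat u^j_s)\dd B_s+\int_E\chi(s,\hat y^j_s,\hat u^j_s,e)\tilde N(\dd e,\dd s),\quad z^j_\tau=\zeta.
\]
This is \eqref{sdev} with $v^j_s=\hat y^j_s-z^j_{s-}$. By Lemma \ref{stab}(i),
\[
z^j_s-x^j_s=\zeta-\xi+\int_\tau^s[f(s',z^j_{s'},\hat u^j_{s'})-f(s',x^j_{s'},\hat u^j_{s'})]\dd s'+R^j_s,
\]
where $\sup_s|R^j_s|\to0$ in probability. Gronwall's inequality, applied to each path, gives (iii).

Under Assumption \ref{A4}, take instead $z^j=x^{\tau,\zeta;\hat u^j}$ and $v^j=0$. Apply It\^o's formula to $|\Delta|^2$, where $\Delta=z^j-x^{\tau,\xi;\hat u^j}$. The Brownian integral vanishes. The jumps of $|\Delta|^2$ are nonpositive, and Assumptions \ref{A1} and \ref{A4} make them $\pi$-integrable, so they can be separated from their compensator. The remaining drift is
\[
2\langle\Delta,\Delta_f\rangle+|\Delta_\sigma|^2-2\int_E\langle\Delta,\Delta_\chi(e)\rangle\pi(\dd e)\le2c|\Delta|^2,
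\]
where $\Delta_f$ is the difference of the drifts. Hence $|\Delta_s|\le\delta\Theta_s$, and Lemma \ref{stab}(ii) gives (iii) again.

In both cases, define
\[
\theta^j=\inf\{s\in[\tau,T]\mid\rho(s,x^j_s)>\gamma\ \text{ or }\ |z^j_s-x^j_s|>\delta\Theta_s+\gamma\}.
\]
This is a stopping time, since the processes involved are right continuous. Lemma \ref{near} and (iii) give (i).

Let $\tau<s\le\theta^j\wedge T$. Lower semicontinuity of $\rho$ gives $\rho(s,x^j_{s-})\le\gamma$, and we also have $|z^j_{s-}-x^j_{s-}|\le\delta\Theta_s+\gamma$. Therefore
\begin{equation}\label{left}
\rho(s,z^j_{s-})\le\delta\Theta_s+2\gamma,\qquad|\hat y^j_s-z^j_{s-}|\le\delta\Theta_s+3\gamma.
\end{equation}
This bounds $v^j_s$. It also bounds $\rho(s,z^j_s)$ when $N$ has no atom at time $s$.

Since $(\hat y^j_s,\hat u^j_s)\in A_s$, the compensation formula shows that, almost surely, every atom $(e,s)$ with $s>\tau$ satisfies $s<T$ and
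\[
y^*:=\hat y^j_s+\chi(s,\hat y^j_s,\hat u^j_s,e)\in K_s.
\]
At such an atom, $|z^j_s-y^*|\le|z^j_{s-}-\hat y^j_s|$. This is an equality in the general case, and follows from Assumption \ref{A4} in the other case. Now \eqref{left} gives (ii), including at $s=\theta^j$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
For $k\ge0$, put $\gamma_k=2^{-k-1}\eps/(3\Theta_T)$. Let $\delta_0=0$ and $\delta_{k+1}=\delta_k+3\gamma_k$, so that $\delta_k\Theta_T\le\eps$ for all $k$.

For stage $0$, apply Lemma \ref{stage} to the given sequence, with $\tau=t$, $\xi=\zeta=a$ and $(\delta,\gamma)=(0,\gamma_0)$. Fix $j$. Put $\tau_0=t$, $\tau_1=\theta^j\wedge T$ and $\zeta_1=z^j_{\tau_1}$, and use $(\hat u^j,v^j)$ on $(\tau_0,\tau_1]$.

Let $k\ge1$. Suppose the control is defined up to $\tau_k$, and its state $\zeta_k\in L^2$ at that time satisfies $\rho(\tau_k,\zeta_k)\le\delta_k\Theta_{\tau_k}$. Let $\xi_k$ be a nearest point of $K_{\tau_k}$ to $\zeta_k$, selected measurably as in Lemma \ref{proj}. Take a nearly feasible sequence from $(\tau_k,\xi_k)$, and apply Lemma \ref{stage} with $(\zeta,\delta,\gamma)=(\zeta_k,\delta_k,\gamma_k)$. Choose an index for which the resulting stopping time $\theta$ satisfies $\Pb(\theta<\infty)\le2^{-k}$. Put $\tau_{k+1}=\theta\wedge T$, and use the corresponding pair on $(\tau_k,\tau_{k+1}]$. By Lemma \ref{stage}(ii), the induction hypothesis holds for $k+1$.

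The times $\tau_k$ increase and $\Pb(\tau_{k+1}<T)\le2^{-k}$. So almost surely $\tau_k=T$ for some $k$. The concatenated pair $(\bar u^j,\bar v^j)$ is predictable, and by pathwise uniqueness its state $\bar x^j$ is the concatenation of the stages. Since $K_s\subset\Gamma$, almost surely
\[
|\bar v^j_s|\le\eps,\qquad\dist(\bar x^j_s,\Gamma)\le\rho(s,\bar x^j_s)\le\eps\qquad\text{for all }s\in[t,T].
\]
Thus the pair is $\eps$-feasible. Under Assumption \ref{A4}, $\bar v^j=0$.

On the event $\{\theta^j=\infty\}$, whose probability tends to one, only stage $0$ is used. By Lemma \ref{stage}(iii), $\bar u^j-u^j\to0$ in measure and $\sup_s|\bar x^j_s-x^{t,a;u^j}_s|\to0$ in probability. By Lemma \ref{stab}(i) and the Lipschitz continuity of $l$ and $m$, the difference of the random costs tends to zero in probability. It is bounded in $L^2$, by \eqref{est} for the problems with tolerances $0$ and $\eps$. Hence its expectation tends to zero. \qed

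\appendix

\section{Proofs of Lemmas \ref{stab} and \ref{dpp}}\label{AppA}

\begin{proof}[Proof of Lemma \ref{stab}]
Let $\theta^j_R$ be the first time after $\tau$ at which $|x^j|>R$. By \eqref{est}, $\Pb(\theta^j_R\le T)\le CR^{-2}$. On $(\tau,\theta^j_R\wedge T]$, the state arguments in (i) stay in a fixed bounded set, where $k$ is bounded and uniformly continuous. So the differences, restricted to this interval, tend to zero in $L^2(\dd s\otimes\Pb)$. Doob's inequality and the limit $R\to\infty$ give (i).

For (ii), insert the coefficients evaluated at $(s+\vartheta^j_s,x^j_{s-}+v^j_s,\hat u^j_s)$. Each difference splits into a term bounded by $C|\hat x^j_{s-}-x^j_{s-}|$ and a term of the type just treated. Gronwall's inequality gives $\E\sup_{s\le\theta^j_R\wedge T}|\hat x^j_s-x^j_s|^2\to0$. So the differences of the states and of the random costs tend to zero in probability. The latter are bounded in $L^2$, and hence tend to zero in $L^1$.
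\end{proof}

\begin{proof}[Proof of Lemma \ref{dpp}]
Fix $s\ge t$ and $y\in\R^n$. Consider controls on $(s,T]$ of the form $\sum_i\mathbf 1_{\Omega_i}u^i$, where $(\Omega_i)$ is a finite $\mathcal F^t_s$-measurable partition and $u^i\in\U_s$. They are dense for convergence in measure, because $\mathcal F^t_{s'}=\mathcal F^t_s\vee\mathcal F^s_{s'}$ for $s'\ge s$. By independence, their cost from $(s,y)$, conditioned on $\mathcal F^t_s$, is at least $w(s,y)$. Lemma \ref{stab} extends this to all $u\in\U_t$. This proves ``$\ge$'' in \eqref{dp1} when $(\tau,\xi)$ takes finitely many values. Pasting nearly optimal controls proves ``$\le$'' in that case.

For stopping times $\tau\le\tau'\le\tau+h$ and $\xi,\xi'\in L^2(\mathcal F^t_\tau)$, \eqref{est} gives
\[
|I(\tau,\xi;u)-I(\tau',\xi';u)|\le C\|\xi-\xi'\|_{L^2}+C(1+\|\xi\|_{L^2})\sqrt h.
\]
Together with the deterministic case of \eqref{dp1}, this yields the modulus of continuity of $w$. Approximating $\tau$ from above and $\xi$ in $L^2$ by finitely valued variables then yields \eqref{dp1} in general. Finally, \eqref{dp2} follows from \eqref{dp1} at $(s,x_s)$ by concatenating controls.
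\end{proof}

\section{Proof of Lemma \ref{kry}}\label{AppB}

Extend the noise to the time interval $[-1,T]$. Consider the problem with controls $(u,\vartheta,v)\in U\times[0,\delta]\times\{|v|\le\delta\}$, in which $f,\sigma,\chi,g$ are evaluated at $(s+\vartheta,x+v,u)$ and the terminal cost is $\bar g$. Let $w_\delta$ be its value function on $[-1,T]\times\R^n$. Lemma \ref{dpp} applies with constants independent of $\delta$. By Lemma \ref{stab}(ii), $w_\delta\to w$ pointwise on $[0,T]\times\R^n$.

Use a constant control $(u,\vartheta,v)$ from $(t-\vartheta,a-v)$. After translation by $(\vartheta,v)$, its state has the law of $x=x^{t,a;u}$. So \eqref{dp2} gives, for $0\le t\le s\le T$,
\[
w_\delta(t-\vartheta,a-v)\le\E\Bigl[\int_t^sg(s',x_{s'},u)\dd s'+w_\delta(s-\vartheta,x_s-v)\Bigr].
\]
Let $\psi_\delta(t,a)$ be the average of $w_\delta(t-\vartheta,a-v)$ against a smooth probability density with compact support in $(0,\delta)\times\{|v|<\delta\}$. Since $w_\delta$ is Lipschitz in space and has linear growth, $\psi_\delta$ is a test function with bounded spatial gradient.

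Averaging the last inequality and using \eqref{dyn} gives $\partial_t\psi_\delta+\Lc^u\psi_\delta+g\ge0$. The modulus of continuity of $w_\delta$ gives $|\psi_\delta-w_\delta|\le C\sqrt\delta(1+|a|)$. This proves the convergence and the terminal bound. \qed

\end{document}
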